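# The Price of Compositionality in Lazy HMC: Lower Bounds for Every Implementation of Discrete Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazy Hamiltonian Monte Carlo (HMC) runs on the Gaussian seeds of a probabilistic program, so its speed depends on how the program turns seeds into samples. This paper determines how much the best implementation of discrete choices can gain. Suppose that a model has $d$ discrete variables, each of which affects the data, generated independently in blocks of at most $k=O(d/\log d)$. For every measurable implementation of the blocks and every tuning, lazyHMC1 and lazyHMC2 need $\Omega(d^2/k)$ iterations to change a constant fraction of the variables. The same holds for lazyNUTS, up to a polylogarithm of its trajectory cap. For noisy observations of independent coins, the best compositional implementation therefore takes $\Theta(d^2)$ iterations, whereas gradient-free lazy Metropolis–Hastings takes $O(d)$. An implementation modelled on high-dimensional foams attains $d^2/k$ up to a factor $\log^3 d$. For piecewise-constant regression with Poisson-process changepoints, in its usual implementation, we prove a lower bound of $\Omega(d^3)$.

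## 1 Introduction

A lazy probabilistic program [2] is a function of an infinite collection of random seeds. Crăciun, Ong, Schrijvers and Staton [1] showed that HMC can run directly on these seeds. Their main device is an integrator that rotates every seed with zero gradient, so that such seeds cancel from the acceptance ratio. They prove that the posterior is invariant, and study the speed of convergence experimentally.

**The problem: choices that the gradient cannot see.** A seed can have zero gradient and still matter: it may decide a coin, or the position of a changepoint. To speed up such a program, one might tune the sampler. One might also rewrite the primitives, since a fair coin can be any balanced function of any number of seeds. Earlier work does not limit the second remedy.

- *Scaling limits.* Neal, Roberts and Yuen [3] obtain a diffusion limit on the time scale $d^2$ for random-walk Metropolis on a product density confined to a cube. They also show that coordinate updates do better. This is the closest precedent for our quadratic bound. Vogrinc and Kendall [4] find other exponents for rough product densities. Both works fix the parameterisation.
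- *Non-asymptotic lower bounds.* These are known for several Metropolis algorithms [5, 6, 7]. They concern the state of the chain. A program can magnify its seeds, so slowly moving seeds need not give slowly moving outputs.
- *Other dynamics.* Discontinuous HMC [8] and Hamiltonian dynamics on discrete spaces [9] replace the integrator, and say nothing about the limits of rotation.

What is needed is a bound on the program's outputs that survives every rewriting.

**The argument in a nutshell.** Perturb the seeds until the discrete variables have become slightly uncertain. A rotation that is small relative to this perturbation makes only diffusive progress. A larger rotation changes many variables and is almost always rejected. Gaussian isoperimetry compares the two scales, whatever the implementation. This leads to the following contributions.

1. **A general bound** (§3). It allows continuous parameters, interacting variables, and tuning that depends on the data.
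2. **A lower bound for every implementation** (§4). Blocks of size $k$ force $\Omega(d^2/k)$ iterations.
3. **A cubic bound** (§5) for the running example of [1].
4. **Matching constructions** (§6). The rate $d^2/k$ is attained up to logarithms. It can also be escaped: redrawing unvisited seeds, together with a three-seed coin, gives $O(d)$.

Our tools include Borell's theorem [10] and Ball's Markov type inequality [11]. The intuition for $k=1$ comes from the subadditivity of rotation sensitivity [12]. The block construction adapts the rejection sampling behind the spherical cubes of Kindler, O'Donnell, Rao and Wigderson [13], which builds on Raz [14].

## 2 Overview of Discrete Choices in Lazy Programs

### 2.1 Example: Noisy Coins

The following model observes $d$ fair coins, each reported correctly with probability $3/4$. Its posterior is the same for every implementation of `coin`.

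```haskell
noisyCoins :: Prob Bool -> [Bool] -> Meas [Bool]
noisyCoins coin ys = do
  zs <- sample (replicateM (length ys) coin)
  forM_ (zip zs ys) (\(z,y) -> scoreLog (log (if z == y then 3/4 else 1/4)))
  return zs
```

### 2.2 Models and Encoders

Write $\gamma$ for the standard Gaussian product measure on any countable set of sites, and $\Phi,\varphi$ for the normal distribution function and density. Positive constants $c,C$ may change from line to line.

Split the seed as $q=(\omega,x)$. The discrete variables are $z=X(\omega)\in\Sigma^d$, where $\Sigma$ is finite. The *encoder* $X$ is measurable and does not depend on the observations. The likelihood $l_y(\omega,x)>0$ is a probability density in the data $y$, and $\nu_y$ is the posterior on seeds. Let $\operatorname{dist}$ denote Hamming distance. We assume two conditions.

- **(A1)** *(The sites $\omega$ are blind.)* The gradient of $l_y$ in $\omega$ vanishes, and $\int l_y(\omega,x)\,\gamma(dx)=p(y\mid X(\omega))$ for some $p$.
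- **(A2)** *(Every variable matters.)* For some $\delta>0$ and all $z,z'$,
$$\int\sqrt{p(y\mid z)\,p(y\mid z')}\,dy\le e^{-\delta\operatorname{dist}(z,z')}.$$

Noisy coins satisfy (A2) with $e^{-\delta}=\sqrt3/2$. The spike-and-slab model $y_i\sim\mathcal N(z_ix_i,1)$, with $z_i\in\{0,1\}$, also satisfies it with $\delta$ independent of $d$. There the sites $x$ do carry gradients.

**Definition 1.** $X$ is a *$k$-block encoder* if the variables can be partitioned into blocks of size at most $k$ that are computed from disjoint sets of sites.

Sequencing in the `Prob` monad splits the seed. Thus `replicateM d coin` is a 1-block encoder for every `coin`.

### 2.3 Rotation Samplers

Let $Q_\rho(\omega,\cdot)$ be the law of $\rho\omega+\sqrt{1-\rho^2}\,\xi$ with $\xi\sim\gamma$. Let $\Gamma_\rho=\gamma(d\omega)Q_\rho(\omega,d\omega')$. On Hermite polynomials of degree $n$, the operator $Q_\rho$ is multiplication by $\rho^n$.

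A *rotation sampler of width $M\ge1$* is a measurable family of Markov kernels $P_y$ with the following property.

- **(A3)** $P_y$ is $\nu_y$-reversible, and for some probability measure $\mu_y$ on $[-1,1]$,
$$P_y\big(q,\{\omega'\in E,\ \omega'\ne\omega\}\big)\le M\int Q_\rho(\omega,E)\,\mu_y(d\rho).$$

The update of $x$ is otherwise unrestricted.

**Proposition 1.** *Under (A1), lazyHMC1 and lazyHMC2 have width $1$. With cap $M_0$, lazyNUTS has width $2M_0$, under the start-independence hypothesis used for its correctness in [1]. The hyperparameters may be redrawn at each iteration from any law depending on $y$.*

*Proof.* Involutive kernels with freshly drawn auxiliary variables are reversible. On blind sites, $L$ steps of angle $\theta$ give $\omega'=\cos(L\theta)\omega+\sin(L\theta)\xi$, where $\xi$ is the momentum. For lazyNUTS, take a union bound over $0<|L|\le M_0$. ∎

The preconditioned Crank–Nicolson sampler [15] also has width 1.

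### 2.4 Measuring Progress

In the lower bounds, $y$ is drawn from the model. The chain always starts from $\nu_y$. Write $z^t$ for its output at time $t$, and put
$$\Delta(t)=\frac1d\,\mathbb E_y\max_{t'\le t}\mathbb E\big[\operatorname{dist}(z^0,z^{t'})\mid y\big].$$

This quantity controls effective sample size. Suppose $\Sigma=\{0,1\}$, and let $\operatorname{avar}_i(y)$ be the asymptotic variance of the time average of $z_i$. For odd $t$ and $|\lambda|\le1$ we have $(1+\lambda)/(1-\lambda)\ge t\lambda^t$. The spectral theorem therefore gives
$$\frac1d\sum_i\mathbb E\operatorname{avar}_i(y)\ \ge\ t\Big(\frac1d\sum_i\mathbb E\operatorname{Var}(z_i\mid y)-\frac{\Delta(t)}2\Big).\tag{1}$$

We also use the *decorrelation time* $t_{\rm dec}(y)$. It is the least $t$ such that $|\operatorname{Cov}(f(z^0),g(z^t)\mid y)|\le1/10$ for all $|f|,|g|\le1$.

## 3 A General Bound for Rotation Samplers

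**The key insight.** The indicator of $z_i=a$ may be an arbitrarily rough function of the seed. We replace it by a Bayesian estimate of $z_i$ from a perturbed seed, averaged over the perturbation. The data keep this estimate accurate, and the averaging makes it smooth.

Write $T_s=Q_{e^{-s}}$ and let $\omega^{[s]}\sim T_s(\omega,\cdot)$. With $\omega\sim\gamma$ and $H$ denoting Shannon entropy, define
$$h(s)=H(z\mid\omega^{[s]}),\qquad \mathcal O(\tau)=\mathbb E\,e^{-\delta\operatorname{dist}(X(\omega),X(\omega^{[\tau]}))}.$$
The function $h$ is nondecreasing by data processing. The conditional probabilities of $z$ are $T_s\mathbf 1[X=z]$, so $h$ is continuous, with $h(0)=0$ and $h(\infty)=H(z)$.

**Proposition 2.** *Assume (A1)–(A3). Let $s,u>0$, $J\ge1$ and $b\in\{2,3\}$. Suppose that $\mathcal O(suj^b)\le C_0e^{-c_0j}$ for all real $j\in[1,J]$. Then*
$$\Delta(t)\le\frac{6h(s)+3}{\delta d}+C|\Sigma|\,t\,\big(u\log^{b+1}(2M)+Me^{-cJ}\big),$$
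*where $c,C$ depend only on $c_0,C_0$.*

### 3.1 Recovering the Variables from a Perturbed Seed

The first lemma is a Hellinger argument in the style of Barron and Cover [16].

**Lemma 1.** *Let $\tilde\omega$ be independent of $y$ given $z$. Let $z^*$ be a conditionally independent copy of $z$ given $(\tilde\omega,y)$. Then $\mathbb E\operatorname{dist}(z,z^*)\le H(z\mid\tilde\omega)/\delta$.*

*Proof.* Condition on $\tilde\omega$, and let $\mu$ be the law of $z$. The law of the pair is
$$\pi(z,z^*)=\int\frac{\mu(z)p(y\mid z)\,\mu(z^*)p(y\mid z^*)}{\sum_{z'}\mu(z')p(y\mid z')}\,dy\le\sqrt{\mu(z)\mu(z^*)}\;e^{-\delta\operatorname{dist}(z,z^*)},$$
because the denominator is at least the geometric mean of any two of its terms. Take logarithms and average under $\pi$. This gives $\delta\,\mathbb E\operatorname{dist}\le H(\pi)-H(\mu)\le H(\mu)$. ∎

From now on, $\tilde\omega=\pm\omega^{[S]}$, where $S$ is uniform on $[0,s]$ and the sign is fair. The random time will absorb the drift of a rotation. The random sign will handle angles near $\pi$.

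**Lemma 2.** $H(z\mid\tilde\omega)\le2h(s)+\log2$.

*Proof.* The sign costs at most $\log2$. Put $\hat\omega=\omega^{[S]}$. Given $S$, adjoin a jointly Gaussian seed $\omega^\circ$ that has correlation $e^{-s}$ with both $\omega$ and $\hat\omega$. This is possible because $e^{-S}\ge e^{-2s}$. The pair $(\hat\omega,\omega^\circ)$ is independent of $S$, so
$$I(z;S\mid\hat\omega)\le I(z,\omega^\circ;S\mid\hat\omega)=I(z;S\mid\hat\omega,\omega^\circ)\le H(z\mid\omega^\circ)=h(s).$$
Now add $H(z\mid\hat\omega,S)=\mathbb Eh(S)\le h(s)$. ∎

### 3.2 Smoothed Functions Move Slowly

**Lemma 3.** *Let $0\le g\le1$ and $V(\omega)=\mathbb E[g(\tilde\omega)\mid\omega]$. If $|\rho|\ge e^{-\tau}$, then for every $\omega$ and $j>0$,*
$$Q_\rho\Big(\omega,\big\{|V(\omega')-V(\omega)|>2\sqrt{\tau/s}\,(1+\sqrt j)\big\}\Big)\le2e^{-j/2}.$$

*Proof.* We have $V=s^{-1}\int_0^sT_rg_0\,dr$, where $g_0$ is the even part of $g$. Since $V$ is even, it suffices to treat $\rho=e^{-\tau}$. Shifting the interval of integration gives
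$$|T_\tau V-V|\le\min(1,\tau/s)\le\sqrt{\tau/s}.$$

Translating $\gamma$ by $v\in\ell^2$ changes it by at most $\|v\|$ in total variation norm. Hence $T_rg_0$ is $(2r)^{-1/2}$-Lipschitz along $\ell^2$, and $V$ is $\sqrt{2/s}$-Lipschitz. So $V(\rho\omega+\sqrt{1-\rho^2}\,\xi)$ is $2\sqrt{\tau/s}$-Lipschitz in $\xi$. Gaussian concentration about its mean $T_\tau V(\omega)$ finishes the proof. ∎

*Proof of Proposition 2.* For each $i$ and $a\in\Sigma$, let $V_{i,a}$ be the function of Lemma 3 with $g(\tilde\omega)=\mathbb P(z_i=a\mid\tilde\omega,y)$. It depends on $y$. Jensen's inequality and Lemmas 1 and 2 give
$$\sum_{i,a}\mathbb E\big(\mathbf 1[z_i=a]-V_{i,a}\big)^2\le\mathbb E\operatorname{dist}(z,z^*)\le\frac{2h(s)+1}{\delta}.\tag{2}$$

*One iteration.* Fix $V=V_{i,a}$. Let $L(\omega)=p(y\mid X(\omega))/p(y)$ be the posterior density of $\omega$. Primes will denote evaluation at the second point of a pair.

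Given $y$, let $F_y$ be the law of $(\omega^0,\omega^1)$ restricted to $\omega^0\ne\omega^1$. By (A3), $F_y\le ML\int\Gamma_\rho\,\mu_y(d\rho)$. Both $F_y$ and the $\Gamma_\rho$ are symmetric, so $L$ may be replaced by $\min(L,L')$. Put
$$\alpha_y(\rho)=\int\min(L,L')\,d\Gamma_\rho=\int_0^\infty\big\langle\mathbf 1[L>r],Q_\rho\mathbf 1[L>r]\big\rangle\,dr.$$
This is a power series in $\rho$ with nonnegative coefficients. Hence $\alpha_y(\rho)\le\alpha_y(e^{-\tau})$ whenever $|\rho|\le e^{-\tau}$. Also $\mathbb E_y\alpha_y(e^{-\tau})\le\mathcal O(\tau)$, by (A2).

Take $j\in[1,J]$, $\tau=suj^b$ and $r_j=4\sqrt u\,j^{(b+1)/2}$. Use Lemma 3 when $|\rho|\ge e^{-\tau}$, and the bound on $\alpha_y$ otherwise. Whatever $\mu_y$ is,
$$\mathbb P\big(|V(\omega^1)-V(\omega^0)|>r_j\big)\le\min\big(1,\ M(2e^{-j/2}+C_0e^{-c_0j})\big).$$
Integrating these tails, and using $0\le V\le1$ beyond $r_J$, we get
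$$\mathbb E\big(V(\omega^1)-V(\omega^0)\big)^2\le C\big(u\log^{b+1}(2M)+Me^{-cJ}\big).\tag{3}$$

*Many iterations.* For each $y$, reversibility and $1-\lambda^t\le t(1-\lambda)$ on $[-1,1]$ show that the mean squared increment over at most $t$ steps is at most $t$ times that over one step. Finally,
$$2\operatorname{dist}(z,z')=\sum_{i,a}(\mathbf 1[z_i=a]-\mathbf 1[z'_i=a])^2.$$
Split each difference into two approximation errors and an increment of $V_{i,a}$. Its square is at most three times the sum of their squares. Now apply (2) and (3). ∎

## 4 A Lower Bound for Every Block Encoder

**Theorem 1.** *For all $\delta$, $|\Sigma|$ and $\varepsilon>0$ there is $c>0$ with the following property. Assume (A1)–(A3), let $X$ be a $k$-block encoder, and suppose $k\log(2Md)\le cd$. Then*
$$\Delta(t)\le\varepsilon\qquad\text{for all }t\le\frac{c\,d^2}{k\log^3(2M)}.$$

We use Borell's theorem [10] in the following form. Let $(G,G')\sim\Gamma_r$ with $0\le r\le1$. Among sets $E$ of a given Gaussian measure, half-spaces minimise $\mathbb P(G\in E,\,G'\notin E)$. The statement extends to countably many coordinates by approximation with cylinder sets.

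**Lemma 4.** *If $\gamma(E)=\mu\le1/2$, then*
$$\mathbb P(G\in E,\,G'\notin E)\ge c\mu\min\Big(1,\sqrt{(1-r)\log(1/\mu)}\Big).$$

*Proof.* For the half-line $[a,\infty)$ of measure $\mu$, this probability equals
$$\frac1{2\pi}\int_0^{\arccos r}\exp\Big(-\frac{a^2}2\big(1+\tan^2(\alpha/2)\big)\Big)\,d\alpha.$$
Restrict to $\alpha\le\min(\sqrt{1-r},1/(1+a))$. Then use $e^{-a^2/2}\ge c(1+a)\mu$ and $1+a\ge c\sqrt{\log(1/\mu)}$. ∎

Let $p_B(\tau)$ be the probability that $X(\omega)$ and $X(\omega^{[\tau]})$ differ on block $B$.

**Lemma 5.** *For $\varepsilon_1>0$ and $0<\tau\le s/k$,*
$$h(s)\le\frac{\varepsilon_1d}2+C\sqrt{ks/\tau}\,\sum_Bp_B(\tau),$$
*where $C$ depends only on $\varepsilon_1$ and $|\Sigma|$.*

*Proof.* Adjoin a seed $\omega^\circ$ that has correlation $e^{-s}$ with both $\omega$ and $\omega^{[\tau]}$. Given $\omega^\circ$, these two seeds are identically distributed Gaussians. Their conditional correlation $r\in[0,1]$ satisfies
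$$1-r=\frac{1-e^{-\tau}}{1-e^{-2s}}\ge\frac\tau{2s}.$$

Let $(\mu_a)$ be the conditional law of block $B$. Its entropy is at most $3\sum_{\mu_a\le1/2}\mu_a\log(1/\mu_a)$, because an atom larger than $1/2$ contributes at most the total mass of the others.

Choose $\kappa=C_1k\ge1$ so that $|\Sigma|^k\kappa e^{-\kappa}\le\varepsilon_1/6$. Atoms smaller than $e^{-\kappa}$ then contribute at most $\varepsilon_1/6$ to the sum. For the remaining atoms, $\tau\le s/k$ implies
$$\log(1/\mu_a)\le C\sqrt{ks/\tau}\,\min\Big(1,\sqrt{(1-r)\log(1/\mu_a)}\Big).$$
By Lemma 4, they contribute at most $C\sqrt{ks/\tau}$ times the conditional probability that the block changes. Average over $\omega^\circ$ and sum over the at most $d$ blocks. ∎

*Proof of Theorem 1.* Put $\varepsilon_1=\varepsilon\delta/24$. Suppose first that $H(z)\le\varepsilon_1d$. Compare $z^0$ and $z^t$ with an independent posterior draw. Lemma 1, with no observation of the seed, gives $\Delta(t)\le2\varepsilon_1/\delta$ for every $t$.

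Otherwise choose $s$ with $h(s)=\varepsilon_1d$. Let $u=k/d^2$ and $J=d/k$. For $1\le j\le J$ and $\tau=suj^2\le s/k$, Lemma 5 gives $\sum_Bp_B(\tau)\ge cj$. The blocks are independent, so
$$\mathcal O(\tau)\le\prod_B\big(1-(1-e^{-\delta})p_B(\tau)\big)\le e^{-cj}.$$
Apply Proposition 2 with $b=2$. If the constant in $k\log(2Md)\le cd$ is small enough, the first term is at most $\varepsilon/2$ and the term $Me^{-cJ}$ is at most $u$. ∎

## 5 Example: Piecewise-Constant Regression

The step regression model of [1, §5] has changepoints $t_j=e_1+\dots+e_j$, where $e_j=-5\log\Phi(\omega_j)$ is exponential with rate $0.2$. The segments have independent $\mathcal N(0,3^2)$ heights, and the observation noise is $\mathcal N(0,0.1^2)$.

We observe responses $y_0,\dots,y_d$ at the inputs $0,\dots,d$. Let $z_i$ indicate that the gap $(i-1,i)$ contains a changepoint. The $z_i$ are independent under the prior. The encoder nevertheless couples them, since each increment moves every later changepoint.

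**Theorem 2.** *For every $\varepsilon>0$ there is $c>0$ such that, on this program, every rotation sampler with $\log(2Md)\le cd^{1/3}$ satisfies*
$$\Delta(t)\le\varepsilon\qquad\text{for all }t\le cd^3/\log^4(2M).$$
*Moreover, $d^{-1}\sum_i\mathbb E\operatorname{avar}_i(y)=\Omega(d^3/\log^4(2M))$.*

*Proof.* The likelihood is locally constant in the increments, away from a null set. Given $\omega$, the responses are centred Gaussian, with a covariance determined by $z$. This is (A1).

For (A2), the difference $Y_i=y_i-y_{i-1}$ has variance $0.02+18z_i$. Under a given $z$, it is correlated with at most four other differences: its two neighbours, and those at the previous and next occupied gaps.

If $z,z'$ differ in $m$ places, we can therefore choose at least $m/9$ of these places whose differences are independent under both laws. Each chosen $Y_i$ has variance $0.02$ under one law and $18.02$ under the other. Discarding the other data can only increase the integral in (A2). So (A2) holds with an absolute $\delta$.

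Appendix A proves two estimates for large $d$:

- For every $\varepsilon_1>0$ there is $s>0$, independent of $d$, with $h(s)\le\varepsilon_1d$.
- $\mathcal O(j^3/d^3)\le Ce^{-cj}$ for $1\le j\le d^{1/3}$.

Proposition 2, with $b=3$, $u=1/(sd^3)$ and $J=d^{1/3}$, gives the first claim.

For the second, fix $1<i<d$ and reveal all indicators except $z_i$. With constant probability $z_{i-1}=z_{i+1}=1$. Deciding $z_i$ is then a test between two fixed nondegenerate Gaussian laws of $(y_{i-1},y_i)$. Hence $\mathbb E\operatorname{Var}(z_i\mid y)\ge c$, and (1) applies. ∎

## 6 Attaining and Escaping the Bound

We return to noisy coins, with $\Sigma=\{\pm1\}$ and likelihood proportional to $\prod_il_i$, where $l_i=1+y_iz_i/2$. Each $z_i$ has posterior variance $3/4$.

Apply Theorem 1 with $\varepsilon=1/100$, and then Markov's inequality. For $k\le cd/\log d$, every $k$-block encoder and every sampler of width 1 have
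$$t_{\rm dec}(y)\ge cd^2/k\quad\text{for at least }90\%\text{ of the datasets }y.\tag{4}$$

Recall that lazyLMH [2] proposes to redraw each site independently with a fixed probability. In the next theorem lazyHMC1 uses $L=1$, so it is the Metropolis chain with proposal $Q_{\cos\theta}$.

**Theorem 3.** *For large $d$, the following bounds hold for every $y$, with suitable tuning.*

1. *If each coin is the sign of one seed, lazyHMC1 has $t_{\rm dec}=O(d^2)$ and lazyLMH has $t_{\rm dec}=O(d)$.*
2. *For each $k$ dividing $d$, there is a $k$-block encoder for which lazyHMC1 has $t_{\rm dec}=O(d^2\log^3d/k)$.*
3. *There is a three-seed coin for which lazyHMC1, modified to redraw unvisited sites after each iteration, has $t_{\rm dec}=O(d)$.*

### 6.1 From One Block to Many

We use a weak Poincaré inequality, in the spirit of [17]. A *flux* is a finite symmetric measure $m$ on pairs of states that is positive semidefinite: $\int gg'\,dm\ge0$. Write $\pi_m$ for its normalised marginal, and $\mathcal E_m(g)=\frac12\int(g-g')^2dm$.

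Say that $m$ satisfies $\mathrm{WP}(T,\beta)$ for a statistic $\zeta$ if
$$\operatorname{Var}_{\pi_m}\big(\mathbb E_{\pi_m}[g\mid\zeta]\big)\le T\mathcal E_m(g)+\beta\qquad\text{for all }|g|\le1.$$
The left side equals $\operatorname{Var}(g)-\inf_{|f|\le1}\mathbb E(g-f(\zeta))^2$. It therefore changes by $O(\beta')$ when the measure changes by $\beta'$ in total variation.

**Lemma 6.** *Let the fluxes $m_1,\dots,m_n$ satisfy $\mathrm{WP}(T,\beta)$ for $\zeta_1,\dots,\zeta_n$. Suppose their masses are at most 1, with product at least $1/2$. Then $\bigotimes m_i$ satisfies $\mathrm{WP}(4T+4,2n\beta)$ for $\zeta=(\zeta_1,\dots,\zeta_n)$.*

*Proof.* Let $A_i$ be the Markov operator of the normalised $m_i$. Put $A=\bigotimes A_i$ and $f=Ag$. In coordinate $i$, let $\Pi_i$ be conditional expectation given $\zeta_i$, and $E_i$ be expectation. Telescoping these commuting projections gives
$$\operatorname{Var}\mathbb E[f\mid\zeta]\le\sum_i\|(\Pi_i-E_i)f\|^2\le T\sum_i\langle f,(1-A_i)f\rangle+n\beta.$$
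For $\lambda_i\in[0,1]$ with product $\lambda$, we have $\lambda^2\sum_i(1-\lambda_i)\le\lambda^2\log(1/\lambda)\le1-\lambda$. So the last sum is at most $\langle g,(1-A)g\rangle$. The same quantity bounds $\|g-f\|^2$, and it is at most $2\mathcal E_{\otimes m_i}(g)$. ∎

**Lemma 7.** *Suppose the proposal is a product, over $n$ blocks, of prior-reversible positive semidefinite kernels with stationary pair laws $\Gamma_B$. Put $l_B=\prod_{i\in B}l_i$. Suppose each block has a flux $m_B\le\min(l_B,l_B')\Gamma_B$ of mass at least $1-\beta$ that satisfies $\mathrm{WP}(T,\beta)$ for $z_B$, with $T\ge1$. If $n\beta\le c$, then all covariances in the definition of $t_{\rm dec}$ are at most $1/20$ for $t\ge CT$.*

*Proof.* The stationary pair law of the Metropolis kernel $P$ dominates $\bigotimes m_B$. The normalised marginal of this product is within $Cn\beta$ of $\nu_y$. By Lemma 6,
$$\operatorname{Var}_{\nu_y}\mathbb E[g\mid z]\le CT\langle g,(1-P)g\rangle+Cn\beta.$$
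The identity $\min(l,l')=\int_0^\infty\mathbf 1[l>r]\mathbf 1[l'>r]\,dr$ shows that the accepted part of $P$ is positive semidefinite. So is the rejected part, which is a multiplication operator. Hence $g=P^tf$ satisfies $\langle g,(1-P)g\rangle\le1/t$ when $|f|\le1$. Cauchy–Schwarz concludes. ∎

*Proof of Theorem 3(1).* Suppose a one-coin proposal has spectral gap $\lambda$ under the prior, and changes the coin with probability at most $\beta$. Since $1/2\le l_i\le3/2$, the flux $\min(l_i,l_i')\Gamma$ has mass $1-O(\beta)$ and satisfies $\mathrm{WP}(C/\lambda,0)$.

For lazyHMC1, $\lambda=1-\cos\theta$ and $\beta=\theta/\pi$; take $\theta=c/d$. For lazyLMH, take $\lambda=\beta=c/d$. Apply Lemma 7. ∎

### 6.2 Sharing One Boundary among $k$ Coins

The $k$ sign changes of a block cause rejections at a rate of order $k\theta$. We use rejection sampling to keep the seeds away from zero. This introduces one new boundary, which is crossed at a rate of only $\theta\sqrt k\log d$. The same saving of $\sqrt k$ underlies [13, 14]. Here we must also let the chain pass through zero often enough to mix.

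For a large absolute constant $A$, put
$$\eta=k^{-1/2},\qquad w(x)=\max(\eta,\min(|x|,1)),\qquad K=A^2k\log^2d.$$

```haskell
coins k = do
  xs <- replicateM k (normal 0 1)
  e  <- exponential 1
  if e > bigK - sum (map (log . w) xs)
    then return (map (> 0) xs) else coins k
```

The program terminates almost surely. Since $w$ is even, it returns exactly $k$ independent fair coins. Up to a null set, the likelihood is constant on each of countably many analytic cylinders, as for the geometric example of [1].

**Proposition 3.** *Fix a small $\kappa>0$, and choose $\theta$ with $\sqrt K\sin\theta=\kappa k/d$. For large $d$, each block has a flux as in Lemma 7, with $T=C\log d/\sin^2\theta$ and $\beta=C\kappa k/d$. The constant $C$ does not depend on $\kappa$.*

The proof is in Appendix B. Theorem 3(2) follows from Lemma 7 with $n=d/k$ and $\kappa$ small.

The encoder makes $\exp(O(k\log^2d))$ trials on average. It shows that the iteration bound (4) is nearly optimal, but it is not a practical implementation.

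### 6.3 Forgetting Unvisited Sites

Condition (A3) requires all blind sites to rotate together. Lightweight Metropolis–Hastings [18] instead discards unused values. This makes no difference to an encoder that always reads all its seeds, but a lazy coin can exploit it.

```haskell
lazyCoin = do
  u <- normal 0 1 ; c0 <- normal 0 1 ; c1 <- normal 0 1
  return (if frac (bigN * u) < b then c1 > 0 else c0 > 0)
```

*Proof of Theorem 3(3).* Take $\theta=d^{-3}$, $N=d^6$ and $b=c/d$. Let $D=\mathbf 1[\operatorname{frac}(Nu)<b]$. Redrawing the unvisited seed is a Gibbs update, so it preserves the posterior.

Given the past, the proposed $Nu'$ is Gaussian with standard deviation at least $d^3/2$. So the law of $D'$ is within $O(d^{-3})$ of Bernoulli$(b)$, and the same holds for the initial $D$. At stationarity, the rotation changes the sign of $c_0$ or $c_1$ with probability $O(d^{-3})$.

Over $O(d)$ iterations, the pairs $(D_i,z_i)$ can therefore be coupled to a finite Metropolis chain, with failure probability $O(1/d)$. Its proposal redraws each $D_i$ from Bernoulli$(b)$, and redraws $z_i$ uniformly exactly when $D_i$ changes.

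For one coin, this proposal is prior-reversible with eigenvalues $1,1-b,b,0$. It changes the coin with probability at most $b$. The proof of part (1) now applies with $\lambda=\beta=b$. ∎

**Conclusion.** For noisy coins, no tuning and no implementation of `coin` lets lazyHMC1 or lazyHMC2 match the gradient-free sampler. Generating $k$ coins together gains a factor $k$, up to logarithms, and no more. A linear rate is available if the sampler forgets unvisited sites and the coin is written to use this.

The lower bounds concern stationary chains and data drawn from the model. They do not cover lazyHMC3, which treats visited and unvisited sites differently. We have not removed the factor $\log^3d$ for growing $k$, and we do not claim that the exponent 3 in Theorem 2 is optimal.

## A The Two Estimates for Theorem 2

### A.1 Entropy

Let $\hat e_j,\hat t_j$ be the increments and changepoints computed from $\omega^{[s]}$. Put $\eta=(\mathbb E|e_j-\hat e_j|)^{1/2}$, which tends to $0$ with $s$. With one independent uniform $U\in[0,1)$, define
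$$r_j=\lfloor U+(t_j-\hat t_j)/\eta\rfloor.$$
Then $r_0=0$ and $\mathbb E|r_j-r_{j-1}|=\eta$. Each difference is integer-valued, so its entropy is $o(1)$ as $\eta\to0$.

The points $\hat t_j+\eta r_j$, for $j\le d$, lie within $\eta$ of the $t_j$. Let $\tilde z$ be their gap indicators. If $\tilde z_i\ne z_i$, then either $t_d\le d$ or some changepoint lies within $\eta$ of $i-1$ or $i$. This has probability at most $e^{-cd}+\eta$. Therefore
$$h(s)\le\sum_{j\le d}H(r_j-r_{j-1})+\sum_{i\le d}H(z_i\mid\tilde z_i)\le\varepsilon_1d$$
for small $s$ and large $d$. ∎

### A.2 Overlap

Let $d^{-3}\le\tau\le d^{-2}$, and use primes for quantities computed from $\omega^{[\tau]}$. We prove $\mathcal O(\tau)\le C\exp(-cd\tau^{1/3})$.

**The displacement.** The process $D_j=t'_j-t_j$ is a random walk with symmetric increments $Y_j=e'_j-e_j$. The Hermite expansion gives $\mathbb EY_j^2\ge c\tau$. The bound $|Y_j|\le C(1+|\omega_j|+|\omega_j'|)|\omega_j-\omega'_j|$ gives $\mathbb Ee^{c|Y_j|/\sqrt\tau}\le2$.

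Put $n_0=\lfloor d/10\rfloor$. By exponential tail and maximal inequalities, the event
$$\mathcal G=\Big\{\max_{j\le n_0}|D_j|\le1,\ t_{n_0}\le d,\ t'_{n_0}\le d\Big\}$$
has probability at least $1-Ce^{-cd}$.

**Crossings.** Let $\mathcal C_j$ be the event that some integer $i$ satisfies
$$\max(t_{j-1},t'_{j-1})<i-1<\min(t_j,t'_j)<i<\max(t_j,t'_j).$$
Exactly one of the two processes then occupies gap $i$. Different $j$ give different gaps. So $\operatorname{dist}(z,z')\ge N:=\sum_{j\le n_0}\mathbf 1[\mathcal C_j]$ on $\mathcal G$.

Condition on the first $j-1$ pairs of increments, and suppose $0\le D_{j-1}\le1$. Choose the integer $i\in[t_{j-1}+3,t_{j-1}+4)$. The event $t_j\in(i-D_{j-1},i)$ has probability at least $cD_{j-1}$, and it forces $e_j\in[2,4]$. Given such an $e_j$, we have $e'_j\ge e_j$ with probability at least $1/3$. Together these imply $\mathcal C_j$.

By symmetry, the conditional probability of $\mathcal C_j$ is always at least $\pi_j=c|D_{j-1}|\,\mathbf 1[|D_{j-1}|\le1]$. Iterating conditional expectations gives
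$$\mathbb E\exp\Big(-2\delta N+(1-e^{-2\delta})\sum_j\pi_j\Big)\le1.$$
By Cauchy–Schwarz,
$$\mathbb E[e^{-\delta N};\mathcal G]\le\Big(\mathbb E\exp\Big(-c\sum_{j<n_0}|D_j|\Big)\Big)^{1/2}.\tag{5}$$

**The area under the walk.** Cut the indices into groups of length $n=\lceil\tau^{-1/3}\rceil$. For the group following index $a$,
$$\sum_{i=1}^nD_{a+i}=nD_a+\sum_{i=1}^n(n-i+1)Y_{a+i}.$$
The last sum is symmetric and independent of the past. Its variance is at least $c\tau n^3\ge c$, and its fourth moment is at most $C$ times its variance squared.

By the Paley–Zygmund inequality, with probability at least $c$ it has magnitude at least $c$ and does not oppose $D_a$ in sign. Each group thus contributes a factor at most $1-c$ to the expectation on the right of (5). There are at least $cd\tau^{1/3}-1$ groups. Adding the probability that $\mathcal G$ fails completes the proof. ∎

## B Proof of Proposition 3

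Put $\sigma=\sin\theta$, $\rho=\cos\theta$, $\Gamma=\Gamma_\rho$ and $B=\sigma\sqrt K=\kappa k/d$. Note that $\sigma\le\eta$ and $1-\rho\le\sigma^2$. Let $W(x)=\prod_iw(x_i)$ and $Z=\int w\,d\gamma\in[c,1]$.

A trial consists of $x\in\mathbb R^k$ and $e=\psi(u)$, where $u$ is a Gaussian seed and $\psi=-\log(1-\Phi)$. It succeeds when the *slack* $v=e-K+\log W(x)$ is positive. This has probability $a=e^{-K}Z^k$.

Let $J$ be the first successful trial. Describe the block's seed by $(x,v,r)$, where $(x,v)$ belongs to trial $J$, and $r$ records $J$ and all other trials. Under the posterior these three parts are independent. The $x_i$ are independent with laws $l_iw\gamma/Z$, the slack is standard exponential, and $r$ has its prior law.

The required flux is
$$m=\mathbf 1[J=J']\prod_i\min(l_i,l_i')\,\Gamma.$$
It is positive semidefinite, being a mixture of measures $\mathbf 1_E\mathbf 1'_E\Gamma$. We compare it with a product of three symmetric measures:

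- $n=\bigotimes_in_i$, where $n_i=\sqrt{ww'}\min(l_i,l_i')\,\Gamma/Z$ is a flux of mass at most 1;
- $m^v=(2B)^{-1}e^{-\max(v,v')}\,\mathbf 1[|v-v'|\le B]\,dv\,dv'$ on $[0,K]^2$;
- $m^r$, obtained by drawing $r$, rotating the other trials with the index $J$ held fixed, and restricting to the event that all earlier trials still fail.

**Step 1: an estimate for $w$.** Under the one-dimensional $\Gamma$, the midpoint of $x,x'$ has bounded density and is independent of $x'-x$. The latter has variance at most $2\sigma^2$. The derivative of $\sqrt w$ has squared $L^2(dx)$ norm $\frac14\log k$. Cauchy–Schwarz along the segment from $x$ to $x'$ gives
$$\int\big(\sqrt w-\sqrt{w'}\big)^2e^{|x-x'|/\sigma}\,d\Gamma\le C\sigma^2\log k.\tag{6}$$
Taking products, $Z^{-k}\int(\sqrt W-\sqrt{W'})^2d\Gamma\le Ck\sigma^2\log k\le CB^2$. By Cauchy–Schwarz again,
$$Z^{-k}\int|W-W'|\,d\Gamma\le CB.\tag{7}$$
This remains true with the extra weight $\prod l_i$, since negating any pair $(x_i,x'_i)$ preserves $\Gamma$, $W$ and $W'$.

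**Step 2: the marginals are close to the posterior.** Start from the posterior and make one proposal. The probability that some $x_i$ changes sign is at most
$$Ck\int(\eta+|x|)\,e^{-x^2/(4\sigma^2)}dx\le Ck\eta\sigma\le CB.$$
Together with (7), this shows that the marginal of $n$ is within $CB$ of the posterior law of $x$. Direct integration shows that the marginal of $m^v$ is within $CB$ of the exponential law.

If $v\le K$, then $e\in[K,3K]$, and so $\sqrt K\le u\le\sqrt{6K}$. On this range $u\le d\psi/du\le u+1$. Write $u'=\rho u+\sigma\xi$. Convexity of $\psi$ gives $e-e'\le CB(1+|\xi|)$. Trial $J$ can therefore fail after the proposal only if $v>K$ or
$$v\le CB(1+|\xi|)+\log(W/W').$$
The slack is independent of the right side. By (7), the probability $\beta_1$ of such a failure satisfies
$$\beta_1\le e^{-K}+CB+\mathbb E(1-W'/W)_+\le CB.$$

By sign symmetry, $\beta_1$ is the same under the prior. Since $\Gamma$ is symmetric, a failed trial becomes successful with probability $a\beta_1/(1-a)$. There are $(1-a)/a$ earlier trials on average, so $m^r$ has mass at least $1-\beta_1$.

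It follows that $m$ has mass at least $1-CB$. The normalised marginals of $m$ and of $m^*=n\otimes m^v\otimes m^r$ are both within $CB$ of the block posterior.

**Step 3: domination.** Let $G=\{|\log(W/W')|\le B\}$. On $G$ and the support of $m^v$, we have $e,e'\in[K,3K]$ and $|e-e'|\le2B$. Thus $|u-u'|\le2\sigma$ and $|u'-\rho u|\le3\sigma$. The proposal density of $e'$ given $e$ is therefore at least $c/B$.

Also $e^{-e}/a=We^{-v}/Z^k$, and $W\ge c\sqrt{WW'}$ on $G$. Hence
$$m\ge c\,\mathbf 1_G\,m^*.\tag{8}$$

To bound $n(G^c)$, put $Y=\log(w/w')$ and $\lambda=\eta/\sigma$. Then $\lambda|Y|\le|x-x'|/\sigma$ and $Y^2\sqrt{ww'}\le4(\sqrt w-\sqrt{w'})^2$. Symmetry and (6) give
$$\int e^{\lambda Y}dn_i=\int\cosh(\lambda Y)\,dn_i\le1+\frac{C\log k}k.$$
Here $C$ does not depend on $A$, and $\lambda B=A\log d$. So, for $A$ large,
$$n(G^c)\le2k^Cd^{-A}\le d^{-10}.\tag{9}$$

**Step 4: one coordinate mixes.** We claim that for $|g|\le1$,
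$$\operatorname{Var}_{\pi_{n_i}}(g)\le\frac{C\log d}{\sigma^2}\,\mathcal E_{n_i}(g)+Cd^{-10}.\tag{10}$$

Let $R=5\sqrt{\log d}$, and consider the cells $I_j=[j\sigma,(j+1)\sigma)$ that meet $[-R,R]$. Put $w_j=w(j\sigma)$ and $\varphi_j=\varphi(j\sigma)$, and let $g_j$ be the Lebesgue average of $g$ on $I_j$. We have $\sigma\le\eta$ and $\sigma R\le1$. So the density of $n_i$ on $(I_j\cup I_{j+1})^2$ is at least $cw_j\varphi_j/\sigma$. Consequently,
$$\sum_jw_j\varphi_j\Big(\int_{I_j}(g-g_j)^2dx+\sigma(g_{j+1}-g_j)^2\Big)\le C\mathcal E_{n_i}(g).$$

Since $\pi_{n_i}\le C\gamma$, it suffices to bound $\int(g-g_0)^2d\gamma$. The region outside the cells contributes $O(d^{-10})$. Variation inside the cells contributes at most $C\mathcal E_{n_i}(g)/\eta$, which is within the claimed bound.

For variation between cells, Cauchy–Schwarz gives
$$(g_j-g_0)^2\le\Big(\sum_\ell\frac1{w_\ell}\Big)\sum_{\ell\text{ between }0\text{ and }j}w_\ell(g_{\ell+1}-g_\ell)^2.$$
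The first factor is at most $C(\log(2k)+R)/\sigma\le C\log d/\sigma$. Multiply by $\sigma\varphi_j$ and sum over $j$. The cells beyond $\ell$ have total weight $\sum\sigma\varphi_j\le C\varphi_\ell$. This proves (10).

**Step 5: assembling the block.** Given $|g(x,v,r)|\le1$, let $\bar g(x)$ be its average under the normalised marginal of $m^v\otimes m^r$. Jensen's inequality, (8) and (9) give
$$\mathcal E_n(\bar g)\le C\mathcal E_m(g)+Cd^{-10}.$$
Under the normalised marginal of $m^*$, the block's output is a function of $x$, so $\mathbb E[g\mid z]=\mathbb E[\bar g\mid z]$. Apply Lemma 6 to (10), with the identity statistics. This yields
$$\operatorname{Var}\mathbb E[g\mid z]\le\operatorname{Var}_{\pi_n}(\bar g)\le\frac{C\log d}{\sigma^2}\big(\mathcal E_m(g)+d^{-10}\big)+Ckd^{-10}.$$
For large $d$, the additive errors total at most $B$. By Step 2, replacing the marginal of $m^*$ by $\pi_m$ costs a further $CB$. Thus $m$ satisfies $\mathrm{WP}(C\log d/\sigma^2,\,CB)$, as required. ∎
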